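\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\te}{\tilde{e}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Vers with Sparse Encoding: Order-Optimal Thresholds at a Fixed Fraction of Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
In the coded computing system Vers, $K$ data owners send their data to $N$ workers, and each worker applies a polynomial of degree $d$ to its own linear combination of what it received. Up to $\beta$ owners are adversarial and hand out up to $v$ different versions of their data. Khooshemehr and Maddah-Ali showed that, with Lagrange encoding, the results of any $v^{\beta}d(K-1)+1$ workers suffice for the honest owners. We optimize over all linear encodings, under the requirement that a fraction $\sigma$ of the workers may straggle, and find that $\sigma$ governs the exponent of $v$. There are explicit numbers $0=\sigma_{-1}<\sigma_0<\dots<\sigma_\beta=1$ such that, for fixed $\beta$, fixed $\sigma\in(\sigma_{j-1},\sigma_j)$ and large $K$, the optimal threshold is
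\[
\Theta\big(dKv^{j}\min\{d,\ \log K,\ v^{\beta-j}\}\big)\ \text{ if } j<d,
\qquad
\Theta\big(v^{d-1}(K+v)\big)\ \text{ if } j\ge d,
\]
uniformly in $K$, $d$ and $v\ge2$. In particular, if $\sigma<\beta^\beta/(\beta+1)^{\beta+1}$, the threshold is bounded independently of the number of versions. The result is for the worst target function of degree $d$, and for tags that tell the decoder which received messages agree. We construct such tags explicitly. The converse covers every linear encoding over every finite field, with any decoder.

\section{Introduction}
Coded computing lets a computation survive slow workers by having the workers operate on coded data. In Lagrange coded computing \cite{lcc}, a master encodes $K$ inputs and recovers a polynomial of degree $d$ on all of them from any $d(K-1)+1$ results. When the inputs belong to different parties, the workers must encode for themselves, and a party can spoil the code by sending different data to different workers. This is the discrepancy attack \cite{attack} on the coded blockchain PolyShard \cite{polyshard}.

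Khooshemehr and Maddah-Ali \cite{vers} formalized this setting as the system Vers. Their main theorem gives the threshold $v^{\beta}d(K-1)+1$ for Lagrange encoding, where $\beta$ bounds the number of adversarial owners and $v$ bounds the number of versions that each sends. Three considerations lead us to treat the encoding as a design choice.
\begin{itemize}
\item The adversary chooses $v$, and making another version costs it very little. A system dimensioned for one value of $v$ has no guarantee at the next.
\item A Lagrange-coded worker mixes the data of all owners, so it is exposed to every adversary.
\item A worker that handles a single owner is exposed to no other owner, but plain replication tolerates only a $1/K$ fraction of stragglers.
\end{itemize}
We therefore ask for the best threshold among all linear encodings that tolerate a given constant fraction of stragglers.

The closest earlier work is \cite{vers}. Its predecessor \cite{linear} treats storage without computation or tags, where random linear coding attains the threshold $K+2\beta(v-1)$. Without adversaries, \cite{lcc} proves optimality results for Lagrange coding and replication, and \cite{locality} relates coded polynomial computation to the locality of codes. Inconsistent data can also be removed by agreement among the nodes, as in \cite{wangraviv}, but the workers of Vers cannot communicate with one another. Overlapping groups are used to identify malicious clients in secure aggregation in \cite{fedgt}. To our knowledge, the optimal threshold of Vers over all linear encodings has not been determined before.

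In this paper we determine it up to a factor that depends only on $\beta$ and the straggler fraction $\sigma$, for large $K$ and all but $\beta$ values of $\sigma$. The exponent $\beta$ in $v^\beta$ is replaced by an integer $j$, which is about $\sigma\beta$ when $\beta$ is large and is zero when $\sigma\le 1/(e(\beta+1))$. The scheme is a two-level Lagrange code in which a binary mask removes some owners from each worker. The converse shows that no linear encoding has a better order in $v$, $K$ or $d$.

Several ingredients are classical. The mask is a variant of the superimposed codes of Kautz and Singleton \cite{ks}, and our first breakpoint $\beta^\beta/(\beta+1)^{\beta+1}$ is the critical distance of the superimposed distance codes of D'yachkov, Rykov and Rashad \cite{drr}. The two levels are a concatenation in the sense of Forney \cite{forney}. Grouping consistent workers and interpolating is the decoder of \cite{vers}. Separating points by splitting them into independent sets is a standard device in the study of Segre's regularity bound \cite{segre}.

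Section~\ref{sec:model} sets up the problem, Section~\ref{sec:app} describes an application, and Section~\ref{sec:main} states the main result. Section~\ref{sec:tags} constructs the tags. Section~\ref{sec:analysis} develops the tools for the converse, and Section~\ref{sec:limit} proves the main result.

\section{Problem Formulation}\label{sec:model}
We use the system $\mathrm{Vers}(f,N,K,\beta,v,\mathrm{Enc})$ of \cite{vers}. Write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Throughout, $1\le\beta<K$, $v\ge2$ and $d\ge1$. The target function $f:\U\to\mathbb{V}$ is a polynomial map of total degree at most $d$ between vector spaces over a finite field $\F$, with $\U=\F^m$. An unknown set $\cA\subseteq[K]$ of at most $\beta$ owners is adversarial, and $\cH=[K]\setminus\cA$. The honest inputs $X_k$, $k\in\cH$, are independent and uniform on $\U$, and the adversaries do not know them. The workers are honest. The system runs as follows.
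\begin{enumerate}
\item Owner $k$ sends $X_{k,n}$ to worker $n\in[N]$. If $k\in\cH$, then $X_{k,n}=X_k$. An owner $a\in\cA$ prepares versions $X_a^{(1)},\dots,X_a^{(v)}$ and chooses one for each worker.
\item Worker $n$ computes $W_n=\sum_{k}\gamma_{k,n}X_{k,n}$ and $f(W_n)$. The public matrix $(\gamma_{k,n})\in\F^{K\times N}$ is the \emph{linear encoding} Enc.
\item Worker $n$ returns $f(W_n)$ and a tag $J(X_{1,n},\dots,X_{K,n})$.
\item The answers of a set $\cT\subseteq[N]$ arrive, and $f(X_k)$ must be decoded for $k\in\cH$. The workers outside $\cT$ are the stragglers.
\end{enumerate}
We write $\gamma_n=(\gamma_{1,n},\dots,\gamma_{K,n})$ and say that worker $n$ \emph{uses} owner $k$ if $\gamma_{k,n}\ne0$.

The role of the tags is to compare the messages of different workers. We make this precise as follows.

\begin{definition}[Pattern]
The \emph{pattern} of $\cT$ lists, for every owner $k$, the partition of $\cT$ according to the value of $X_{k,n}$. A \emph{decoder} is any function of $\cT$, its pattern, and the results $f(W_n)$, $n\in\cT$. It may depend on $f$ and on the encoding.
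\end{definition}

\begin{definition}[Fundamental limit]\label{def:limit}
The \emph{threshold} of an encoding is the least $t\le N$ with the following property, and is infinite if there is none. For every $f$ of degree at most $d$, there is a decoder that outputs $f(X_k)$ with probability at least $2/3$, for every adversarial behavior, every $k\in\cH$ and every $\cT$ of size $t$.

For $\sigma\in(0,1)$, the \emph{fundamental limit} $t^*_\sigma=t^*_\sigma(K,d,\beta,v)$ is the least $t$ for which some linear encoding with $N\ge t/(1-\sigma)$ workers, over some finite field, has threshold at most $t$.
\end{definition}

Deleting workers shows that one may take $N=\lceil t^*_\sigma/(1-\sigma)\rceil$. So, for fixed $\sigma$, the limit is also the order of the number of workers that the system needs. The constant $2/3$ only strengthens the converse, since our decoders never err when given the pattern.

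\begin{remark}
In \cite{vers}, the tags are used to test whether two workers agree on all $K$ messages. The pattern contains this information, so our converse applies to that use of tags. Section~\ref{sec:tags} shows that tag functions of the form considered in \cite{vers} can convey the whole pattern. A converse needs some restriction on tags, since otherwise a tag could carry the values $f(X_k)$ themselves.
\end{remark}

\section{Application to Coded Sharding}\label{sec:app}
In the model of a sharded blockchain given in \cite{vers}, the owners are shards, the workers are network nodes, and $f$ verifies a block. The goal of coded sharding is to let the number of shards grow linearly with the number of nodes while a constant fraction of the nodes fail. With Lagrange encoding, the guarantee of \cite{vers} requires more than $v^\beta d(K-1)$ nodes. For fixed $d$ and $\beta$, Theorem~\ref{thm:main} shows that $O(K)$ nodes suffice however many conflicting blocks are circulated, provided that the fraction of unresponsive nodes is a constant below $\beta^\beta/(\beta+1)^{\beta+1}$. For $d\ge2$ and any larger constant fraction, every linear encoding needs $\Omega(vK)$ nodes for the worst verification function.

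\section{Main Result}\label{sec:main}
Put $\sigma_{-1}=0$ and
\begin{equation}\label{eq:sigma}
\sigma_j=\max_{0\le p\le1}\ p\,\Pr\big[\Bin(\beta,p)\le j\big],\qquad 0\le j\le\beta .
\end{equation}
If a worker uses each owner independently with probability $p$, the maximized quantity is the probability that it uses a given honest owner and at most $j$ of $\beta$ adversaries. For $j<\beta$ the maximum is attained in $(0,1)$, and hence
\[
\frac{1}{e(\beta+1)}<\frac{\beta^\beta}{(\beta+1)^{\beta+1}}=\sigma_0<\sigma_1<\dots<\sigma_\beta=1 .
\]
By the law of large numbers, $\sigma_j\to\theta$ when $\beta\to\infty$ and $j/\beta\to\theta\in(0,1)$. Define
\[
\Psi_j=
\begin{cases}
dKv^{j}\min\{d,\ \log K,\ v^{\beta-j}\}, & j<d,\\[2pt]
v^{d-1}(K+v), & j\ge d .
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $0\le j\le\beta$ and $\sigma_{j-1}<\sigma<\sigma_j$. There are positive constants $C_1,C_2,K_0$, depending only on $\beta$ and $\sigma$, such that for all $K\ge K_0$, $d\ge1$ and $v\ge2$,
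\[
C_1\Psi_j\ \le\ t^*_\sigma\ \le\ C_2\Psi_j .
\]
\end{theorem}

For example, let $\beta=2$ and fix $d\ge3$. The bound of \cite{vers} has order $v^2K$, while the optimum is as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
straggler fraction & $0<\sigma<4/27$ & $4/27<\sigma<2/(3\sqrt3)$ & $2/(3\sqrt3)<\sigma<1$\\ \hline
$t^*_\sigma$ & $\Theta(K)$ & $\Theta(vK)$ & $\Theta(v^2K)$\\ \hline
\end{tabular}
\end{center}
The theorem also gives the price of removing the dependence on $v$. For $\sigma<\sigma_0$ and large $v$, the limit exceeds the adversary-free threshold $d(K-1)+1$ by a factor of order exactly $\min\{d,\log K\}$.

Read in the other direction, the theorem gives the leading constant of the best threshold for a given number of workers.

\begin{corollary}
Fix $0\le j<\beta$. Along any sequence of parameters with $K\to\infty$, $N/\Psi_j\to\infty$ and $N/\Psi_{j+1}\to0$, the least threshold of a linear encoding with $N$ workers is $(1-\sigma_j+o(1))N$.
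\end{corollary}
\begin{proof}
Fix $\sigma\in(\sigma_j,\sigma_{j+1})$. A threshold of at most $(1-\sigma)N$ would give $N\ge t^*_\sigma\ge C_1\Psi_{j+1}$, which eventually fails. Next fix $\sigma\in(\sigma_{j-1},\sigma_j)$, and take an optimal encoding with $N_0=\lceil t^*_\sigma/(1-\sigma)\rceil=o(N)$ workers. Repeat it $\lfloor N/N_0\rfloor$ times and leave the other workers idle. Any $(1-\sigma)N+N_0$ workers include $t^*_\sigma$ workers of one copy. Let $\sigma$ tend to $\sigma_j$ in both bounds.
\end{proof}

\begin{remark}
The theorem does not cover the breakpoints $\sigma=\sigma_j$, and we do not determine the best dependence of $C_1$ and $C_2$ on $\beta$. The limit concerns the worst $f$ of degree $d$, and particular target functions may be easier.
\end{remark}

\section{Tag Functions}\label{sec:tags}
The message vectors of two workers differ in at most $\beta$ positions, so Reed--Solomon syndromes locate the differences. This is a known method for comparing copies of a file \cite{files}. To shorten the tag, we combine it with polynomial fingerprints. As in \cite{vers}, the randomness comes from the honest data.

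\begin{theorem}\label{thm:tags}
Let $|\F|\ge K$.
\begin{itemize}
\item[(a)] There is a linear tag function $J:\U^K\to\U^{2\beta}$ such that the tags of $\cT$ always determine its pattern.
\item[(b)] If $\lambda=\lfloor m/((\beta+1)(2\beta+1))\rfloor\ge1$, there is a tag function $J:\U^K\to\U$ such that the pattern of every $\cT$ is recovered from its tags, except with probability at most $\beta\binom v2 m|\F|^{-\lambda}$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:tags}. The tag in (b) is a single element of $\U$, like the one in \cite{vers}. Neither tag depends on $f$ or on the worker.

\section{Analysis of $\mathrm{Vers}(f,N,K,\beta,v,\mathrm{Enc})$}\label{sec:analysis}
This section turns the impossibility of decoding into a statement about polynomials. A \emph{form} is a homogeneous polynomial. Fix $\cA$, and fix which version each adversary sends to each worker. Introduce a variable $y_h$ for each $h\in\cH$ and a variable $y_{a,u}$ for each $a\in\cA$ and $u\in[v]$.

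\begin{definition}[Lifted vector]
The \emph{lifted vector} $\tg_n$ of worker $n$ has $y_h$-coordinate $\gamma_{h,n}$. Its $y_{a,u}$-coordinate is $\gamma_{a,n}$ if $a$ sends version $u$ to $n$, and is $0$ otherwise. For $k\in\cH$, let $\te_k$ be the unit vector of $y_k$.
\end{definition}

Thus $\tg_n$ lists the coefficients of $W_n$ with respect to all the messages in the system. Put $x_h=y_h$ for $h\in\cH$, and $x_a=\sum_u y_{a,u}$ for $a\in\cA$. Any form in $x=(x_1,\dots,x_K)$ is then a form in $y$. Its value at $\tg_n$ is its value at $x=\gamma_n$, and its value at $\te_k$ is its value at the unit vector $e_k\in\F^K$. We say that a form \emph{vanishes at worker $n$} if it vanishes at $\tg_n$.

\begin{definition}[Separating form]
A form $g$ of degree $d$ in $y$ \emph{separates} $k\in\cH$ from $\cT$ if it vanishes at every worker of $\cT$ and $g(\te_k)\neq0$.
\end{definition}

\begin{example}
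Let $d=2$, $\cA=\{1\}$ and $v\ge N$. Suppose that every worker uses owner $1$, and that worker $n$ gets version $n$. Then $y_k^2-\sum_n(\gamma_{k,n}/\gamma_{1,n})^2y_{1,n}^2$ separates any $k\in\cH$ from all $N$ workers.
\end{example}

\begin{lemma}\label{lem:sep}
If, for some $\cA$ and some assignment of versions, a form separates an honest owner $k$ from $\cT$, then the threshold of the encoding exceeds $|\cT|$.
\end{lemma}
\begin{proof}
Let $g$ be the separating form. Take $\U=\F^{R\times d}$ and
\[
f(X)=\sum_{i=1}^{R}\prod_{s=1}^{d}X[i,s].
\]
Let the adversaries draw their versions independently and uniformly. The $(i,s)$-coordinates of all the messages are the coefficients of a uniformly random linear form $\ell_{i,s}$ in $y$, and these forms are independent. With $G=\sum_i\prod_s\ell_{i,s}$, we have $f(W_n)=G(\tg_n)$ and $f(X_k)=G(\te_k)$.

The form $G$ is the position after $R$ steps of a random walk on the finite additive group of forms of degree $d$. Every scalar multiple of a monomial, including $0$, is a possible step. The walk is therefore irreducible and aperiodic, and $G$ tends to the uniform distribution as $R\to\infty$. The uniform distribution is invariant under adding multiples of $g$. Under it, $G(\te_k)$ is consequently uniform and independent of $(G(\tg_n))_{n\in\cT}$.

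The pattern is fixed by the assignment unless two versions of one adversary coincide, and the probability of that tends to $0$. So every decoder succeeds with probability at most $1/|\F|+o(1)$, which is less than $2/3$ for large $R$. By averaging, each decoder also fails this requirement for some fixed choice of versions.
\end{proof}

\begin{remark}
The lemma also holds for arbitrary tags if the scheme must be error-free and its tags and decoder do not depend on $f$. Take the messages to be the unit vectors of the $y$-space. The targets $f=g$ and $f=0$ then produce the same answers on $\cT$ but differ at $X_k$. Hence our converse applies to such schemes too.
\end{remark}

We build separating forms with two tools. The first is linear algebra.

\begin{lemma}\label{lem:peel}
\begin{itemize}
\item[(a)] For every $q\ge1$, a list of $n$ vectors can be split into $q$ linearly independent sets, possibly empty, and a remainder whose span has dimension at most $n/q$.
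\item[(b)] If $I$ is linearly independent and $\gamma\ne0$ is not proportional to a member of $I$, then some form of degree one or two vanishes on $I$ but not at $\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), remove a maximal independent subset of what remains, $q$ times. The size of each removed set is at least the rank of the final remainder. For (b), a linear form works if $\gamma\notin\mathrm{span}\,I$. Otherwise $\gamma$ has two nonzero coordinates with respect to a basis extending $I$, and the product of these two coordinate functions works.
\end{proof}

The second tool is an adversarial strategy.

\begin{definition}[Marking]
A \emph{color of length $i$} is an element $\mathbf c\in[v-1]^i$. There is one color of length $0$. Suppose that worker $n$ uses at least $i$ adversaries, and let $b_1<\dots<b_i$ be the first $i$ of them. To \emph{mark} $n$ with $\mathbf c$, adversary $b_s$ sends it version $c_s$ for each $s\le i$, and the other adversaries send it version $v$. We set $\mu_n=\prod_{s\le i}y_{b_s,c_s}$. An unmarked worker gets version $v$ from every adversary.
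\end{definition}

\begin{lemma}\label{lem:mark}
The monomial $\mu_n$ is nonzero at worker $n$ and vanishes at every worker marked with a different color of the same length. If $i\ge1$, it also vanishes at all unmarked workers and at $\te_k$ for $k\in\cH$.
\end{lemma}
\begin{proof}
If $\mu_n$ is nonzero at a worker, that worker got version $c_s\neq v$ from $b_s$ for every $s$. A worker marked with a color of length $i$ gets exactly $i$ versions other than $v$, so its color must be $\mathbf c$. The other claims follow directly from the definitions.
\end{proof}

\section{Fundamental Limit of $\mathrm{Vers}(f,N,K,\beta,v,\mathrm{Enc})$}\label{sec:limit}
We now prove Theorem~\ref{thm:main}. Fix $\beta$, $j$ and $\sigma\in(\sigma_{j-1},\sigma_j)$.

\subsection{Converse Proof}
Put $\delta=\sigma-\sigma_{j-1}$, and take $K$ so large that
\begin{equation}\label{eq:K0}
\frac1K+\binom{\beta+1}{2}\frac{1}{\sqrt K}\le\frac\delta4 .
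\end{equation}
Consider a linear encoding with $N$ workers and threshold at most $(1-\sigma)N$. By Lemma~\ref{lem:sep}, it is impossible to discard at most $\sigma N$ workers and separate an honest owner from the survivors. We derive two lower bounds on $N$ from this.

Both use the following consequence of \eqref{eq:sigma}. Let $k,a_1,\dots,a_\beta$ be independent and uniform in some set of owners. Then, for any worker and any $i\le j$,
\begin{equation}\label{eq:avg}
\Pr\big[\text{the worker uses $k$, and uses $a_s$ for fewer than $i$ indices $s$}\big]\le\sigma_{j-1}.
\end{equation}
Indeed, the left side is $p\Pr[\Bin(\beta,p)\le i-1]$, where $p$ is the fraction of the set that the worker uses.

The first bound gives the dependence on $v$ and $K$.

\begin{proposition}\label{prop:small}
We have $N\ge\frac\delta2K(v-1)^{\min\{j,d-1\}}$. If $j\ge d$, then also $N>(v-1)^d$.
\end{proposition}
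\begin{proof}
Let $i=\min\{j,d-1\}$. If $N<K$, some linear form $\ell$ vanishes on all $\gamma_n$ but not on some $e_k$, and $\ell^d$ separates $k$ from all workers with $\cA=\emptyset$. So $N\ge K$, which settles the first claim for $i=0$.

Let $i\ge1$, so that $d\ge2$, and suppose that $N<\frac\delta2K(v-1)^i$. By Lemma~\ref{lem:peel}(a), split $\gamma_1,\dots,\gamma_N$ into independent sets indexed by the colors of length $i$, and a remainder that spans a space $\Lambda$ with $\dim\Lambda<\delta K/2$.

Draw $k,a_1,\dots,a_\beta$ independently and uniformly from $[K]$. Discard the workers for which the event in \eqref{eq:avg} occurs. Discard all workers if two draws coincide or if $e_k\in\Lambda$. At most $\dim\Lambda$ unit vectors lie in $\Lambda$, so the expected fraction discarded is at most
\[
\sigma_{j-1}+\binom{\beta+1}{2}\frac1K+\frac\delta2\le\sigma .
\]
Fix an outcome that discards at most $\sigma N<N$ workers. In it the draws are distinct and $e_k\notin\Lambda$. Put $\cA=\{a_1,\dots,a_\beta\}$.

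Mark every survivor that uses $k$ and belongs to one of the independent sets, with the color of that set. For a marked $n$, let $\psi_n$ be a linear form in $x$ that is nonzero at $\gamma_n$ and zero on the rest of its set. Let $\ell$ be a linear form in $x$ that vanishes on $\Lambda$ but not at $e_k$. Consider
\[
g=x_k^{d-1}\ell-\sum_{n\text{ marked}}\theta_n\,\mu_n\psi_nx_k^{d-1-i},\qquad\theta_n\in\F .
\]
The first term vanishes at every unmarked survivor, since such a worker does not use $k$ or has $\gamma_n\in\Lambda$. By Lemma~\ref{lem:mark}, the form $\mu_n\psi_nx_k^{d-1-i}$ is nonzero at $n$, and it vanishes at all other survivors and at $\te_k$. For suitable $\theta_n$, therefore, $g$ separates $k$ from the survivors. This is a contradiction.

Finally, let $j\ge d$ and suppose that $N\le(v-1)^d$. Repeat the draw, using \eqref{eq:avg} with $i=d$ and dropping the condition on $\Lambda$. Mark each survivor that uses $k$ with its own color of length $d$. Then $x_k^d-\sum_n\theta_n\mu_n$ separates $k$ from the survivors for suitable $\theta_n$, again a contradiction.
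\end{proof}

\begin{remark}\label{rem:dense}
Suppose that all $\gamma_{k,n}$ are nonzero, as in Lagrange encoding with evaluation points distinct from the interpolation points. Then no worker has to be discarded, and the argument works with $i=\min\{\beta,d-1\}$ whenever $\dim\Lambda<K$. Applied to any $t$ workers, it shows that the threshold is at least $K(v-1)^{\min\{\beta,d-1\}}$. So zeros in the encoding are necessary to obtain a smaller exponent of $v$.
\end{remark}

The second bound gives the dependence on $d$. The idea is a dichotomy. If many workers use nearly the same owners, the adversaries can be chosen so that these workers use all of them whenever they use $k$. Small groups of workers that use different owners can be treated one at a time, at a small cost in degree. Put
\[
\eta=\frac{\delta}{4\beta},\qquad
\rho=\lfloor d/8\rfloor,\qquad
D=\Big\lfloor\min\Big\{\frac d4,\frac{\log K}{2}\Big\}\Big\rfloor,\qquad
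Q=\min\{D(v-1)^j,(v-1)^\beta\}.
\]
Choose $d_0=d_0(\beta,\sigma)\ge8$ so that
\begin{equation}\label{eq:d0}
\lceil\eta^{-1}\ln d\rceil+\beta+3\le d/2\qquad\text{for all }d\ge d_0 .
\end{equation}

\begin{proposition}\label{prop:large}
If $d\ge d_0$, then $N>\frac\delta4\rho KQ$.
\end{proposition}
\begin{proof}
Note that $\rho,D\ge1$. Suppose that $N\le\frac\delta4\rho KQ$.

\textbf{Step 1: a tree of workers.} Start from the root $[N]$. Split a node $Y$ if $|Y|>N/D$ and some owner $h$ is used by at least one and at most $(1-\eta)|Y|$ of its workers. The workers that use $h$ form the right child, and the others form the left child. Both children are nonempty, so the process ends. Order the leaves from left to right.

For a leaf $Y$, let $\tau_Y$ be the product of the variables $x_h$ over the right turns on the path to $Y$. Then $\tau_Y$ is nonzero at every worker of $Y$. It vanishes at every worker of an earlier leaf, as one sees at the last common ancestor. A right turn multiplies the size of the node by at most $1-\eta$, and is taken only from a node of size greater than $N/D$. Hence
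\[
\deg\tau_Y\le\lceil\eta^{-1}\ln D\rceil .
\]

Call a leaf \emph{large} if it has more than $N/D$ workers, and \emph{small} otherwise. There are fewer than $D$ large leaves. In a large leaf $Y$, each owner is used either by no worker or by more than $(1-\eta)|Y|$ workers. Call two owners \emph{twins} if they are used in exactly the same large leaves. There are at most $2^D\le\sqrt K$ classes of twins.

\textbf{Step 2: colors and bundles.} Put $i(Y)=\beta$ for a large leaf and $i(Y)=j$ for a small leaf. In each leaf $Y$, take one vector from each proportionality class of the nonzero $\gamma_n$, $n\in Y$. By Lemma~\ref{lem:peel}(a), split these vectors into $\rho(v-1)^{i(Y)}$ independent sets and a remainder with span $\Lambda_Y$, where
\[
\dim\Lambda_Y\le\frac{|Y|}{\rho(v-1)^{i(Y)}} .
\]
Give each color of length $i(Y)$ to $\rho$ of the independent sets. A worker of $Y$ whose class lies in one of these sets inherits its color. Every uncolored worker of $Y$ has $\gamma_n\in\Lambda_Y$.

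Put all large leaves into one \emph{bundle}. Pack the small leaves into further bundles, closing a bundle as soon as it has at least $N/D$ workers. This gives at most $D$ further bundles, each with at most $2N/D$ workers. For a bundle $\cB$, put $\Lambda_\cB=\sum_{Y\in\cB}\Lambda_Y$. For both kinds of bundle,
\begin{equation}\label{eq:bundle}
\dim\Lambda_\cB\le\frac{2N}{\rho Q}\le\frac{\delta K}{2}.
\end{equation}

\textbf{Step 3: adversaries and stragglers.} Draw $k$ uniformly from $[K]$, and draw $a_1,\dots,a_\beta$ independently and uniformly from its class of twins. Given the class, all $\beta+1$ draws are independent and uniform in it. Two given draws coincide with probability equal to the number of classes divided by $K$, which is at most $1/\sqrt K$. If any two coincide, discard all workers. Otherwise discard a worker, in leaf $Y$ and bundle $\cB$, if it uses $k$ and one of the following holds:
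\begin{itemize}
\item[(i)] it uses fewer than $i(Y)$ of the $a_s$;
\item[(ii)] it uses no owner other than $k$;
\item[(iii)] $e_k\in\Lambda_\cB$.
\end{itemize}
By \eqref{eq:avg}, rule (i) discards at most $\sigma_{j-1}N$ workers of small leaves in expectation. If $k$ is used in a large leaf $Y$, then so is each twin $a_s$, and rule (i) discards at most $\beta\eta|Y|=\delta|Y|/4$ workers of $Y$. Rule (ii) discards a given worker with probability at most $1/K$. By \eqref{eq:bundle}, rule (iii) does so with probability at most $\delta/2$. The expected fraction discarded is thus at most
\[
\binom{\beta+1}{2}\frac1{\sqrt K}+\sigma_{j-1}+\frac\delta4+\frac1K+\frac\delta2\le\sigma ,
\]
by \eqref{eq:K0}. Fix an outcome that discards at most $\sigma N$ workers. Its draws are distinct, and we put $\cA=\{a_1,\dots,a_\beta\}$. Mark every colored survivor that uses $k$ with its color. Rule (i) ensures that this is possible.

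\textbf{Step 4: the unmarked survivors.} For each bundle with $e_k\notin\Lambda_\cB$, choose a linear form in $x$ that vanishes on $\Lambda_\cB$ but not at $e_k$. There are at most $D+1$ such forms. Multiply them together and by a positive power of $x_k$, to get a form $g_0$ of degree $D+2$ with $g_0(\te_k)\ne0$. An unmarked survivor either does not use $k$, or is uncolored and, by rule (iii), lies in a bundle with $e_k\notin\Lambda_\cB$. In both cases $g_0$ vanishes at it.

\textbf{Step 5: the marked survivors.} Marked workers with proportional vectors $\gamma_n$ use the same owners. They therefore have the same leaf, color and versions, and their lifted vectors are proportional. Keep one representative of each such class.

Let $n$ be a representative in leaf $Y$. Apply Lemma~\ref{lem:peel}(b) to each of the $\rho$ independent sets of its color, with the class of $\gamma_n$ removed, and multiply the resulting forms. The product $\psi_n$ has degree at most $2\rho$. It is nonzero at $n$ and vanishes at the other representatives of that color in $Y$. By rule (ii), $n$ uses some owner $h\ne k$. Put
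\[
\phi_n=\tau_Y\,\mu_n\,\psi_n\,x_h .
\]
This form is nonzero at $n$. It vanishes at $\te_k$ because of $x_h$, and at all workers of earlier leaves because of $\tau_Y$. It vanishes at the other representatives in $Y$ because of $\mu_n$ or $\psi_n$. By \eqref{eq:d0},
\[
\deg\phi_n\le\lceil\eta^{-1}\ln d\rceil+\beta+2\rho+1\le\frac{3d}{4}-2\le d-D-2 .
\]
Multiply $\phi_n$ by a power of $x_k$ to make its degree exactly $d-D-2$. The listed properties persist, since $n$ uses $k$.

Start from $x_k^{d-D-2}$ and visit the representatives in the order of their leaves. At $n$, subtract the multiple of $\phi_n$ that makes the value at $n$ zero. This changes neither the values at the representatives already visited nor the value at $\te_k$. The final form $g_1$ vanishes at all marked workers, and $g_1(\te_k)=1$.

The product $g_0g_1$ has degree $d$ and separates $k$ from all survivors. This is a contradiction.
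\end{proof}

We now combine the two bounds, using $v-1\ge v/2$. If $d\ge d_0$, then $j\le\beta<d$, $\rho\ge d/16$ and $D\ge\frac18\min\{d,\log K\}$. So Proposition~\ref{prop:large} gives $N=\Omega(\Psi_j)$. If $d<d_0$ and $j<d$, then $\Psi_j\le d_0^2Kv^j$, and the first claim of Proposition~\ref{prop:small} gives the same conclusion. If $j\ge d$, its two claims together give $N=\Omega(v^{d-1}(K+v))$. All implied constants depend only on $\beta$ and $\sigma$. Taking $N=\lceil t^*_\sigma/(1-\sigma)\rceil\le 2t^*_\sigma/(1-\sigma)$ proves the lower bound in Theorem~\ref{thm:main}.

\subsection{Achievability Proof}
The main construction is the following sparse encoding.

\begin{proposition}\label{prop:ach}
Let $\epsilon=(\sigma_j-\sigma)/5$, and let $K$ be sufficiently large in terms of $\beta$ and $\epsilon$. There is an integer
\[
N=O\big(\beta^3\epsilon^{-4}\,v^jdK\min\{d,\log K\}\big),
\]
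with an absolute implied constant, such that every field with at least $N$ elements has a linear encoding with $N$ workers and threshold at most $(1-\sigma)N$. Its decoder never errs and uses only polynomial interpolation.
\end{proposition}
\begin{proof}
Put $b=\lceil(\ln K)/d\rceil$. By Bertrand's postulate, there is a prime $P$ with $K/b\le P\le2K/b$. Set
\[
r=\Big\lceil\binom{\beta+1}{2}\Big/\epsilon\Big\rceil,\qquad
M=\Big\lceil\frac{(\beta+1)\ln(2K)}{\epsilon^2}\Big\rceil,\qquad
n_0=\Big\lceil\frac{v^jdP}{\epsilon}\Big\rceil,\qquad
N=rMn_0 .
\]
Since $b\le\ln K+1$, we have $P\ge\max\{b,r,\beta+1\}$ for large $K$. Since $P\le2K\min\{1,d/\ln K\}$, the number $N$ has the stated order. Also $N\ge\max\{K,P,M,n_0\}$, so the field contains all the points chosen below.

\textbf{Step 1: blocks.} Place the owners at distinct points $(w,w')$ of $\{0,\dots,b-1\}\times\mathbb Z_P$. For a slope $s\in\{0,\dots,r-1\}$ and $c\in\mathbb Z_P$, let the block $B_{s,c}$ consist of the owners with $w'=sw+c$. The blocks of one slope partition the owners, and each has at most $b$ members. Because $P$ is prime and $b,r\le P$, two owners share a block for at most one slope.

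\textbf{Step 2: the mask.} We need a matrix $\xi\in\{0,1\}^{M\times P}$, with columns indexed by $\mathbb Z_P$, that has the following property. For every column $c$ and every set of at most $\beta$ other columns, at least $(\sigma_j-\epsilon)M$ rows have a one in column $c$ and at most $j$ ones in those other columns.

It suffices to consider exactly $\beta$ other columns. Let the entries be independent and equal to one with the probability $p$ that attains \eqref{eq:sigma}. Each row then qualifies with probability $\sigma_j$. By Hoeffding's inequality and a union bound, the property fails with probability at most $P^{\beta+1}e^{-2\epsilon^2M}\le(2K)^{-(\beta+1)}<1$. Fix a matrix that has it.

\textbf{Step 3: encoding.} Choose four lists of field elements, each without repetition: $(\omega_k)_{k\in[K]}$, $(\nu_c)_{c\in\mathbb Z_P}$, $(\zeta_l)_{l\in[M]}$ and $(\alpha_i)_{i\in[n_0]}$. Let $L_c(z)$ be the Lagrange basis of degree $P-1$ for the points $\nu_c$. Index the workers by triples $n=(s,l,i)$, and call the $n_0$ workers with given $(s,l)$ a \emph{team}. Worker $n$ forms
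\[
q_{s,c}^{(n)}(z)=\sum_{k\in B_{s,c}}X_{k,n}\prod_{h\in B_{s,c}\setminus\{k\}}\frac{z-\omega_h}{\omega_k-\omega_h},
\qquad
W_n=\sum_{c\in\mathbb Z_P}\xi_{l,c}\,L_c(\alpha_i)\,q_{s,c}^{(n)}(\zeta_l).
\]
This is a linear encoding. It involves only the \emph{selected} blocks of the team, namely the $B_{s,c}$ with $\xi_{l,c}=1$.

\textbf{Step 4: decoding.} Fix $k\in\cH$. For a slope $s$, let $B_{s,c}$ be the block containing $k$. Call $s$ \emph{usable} if every owner in this block sent the same message to all of $\cT$. In that case $q_{s,c}^{(n)}$ is one polynomial $q_{s,c}$ for all $n\in\cT$. Call the team $(s,l)$ \emph{solved} if $\xi_{l,c}=1$ and some $d(P-1)+1$ of its workers in $\cT$ agree on the messages of all owners in its selected blocks. Both conditions can be read from the pattern.

The results of those agreeing workers are values, at distinct points $\alpha_i$, of one polynomial of degree at most $d(P-1)$. If $s$ is usable, the value of this polynomial at $\nu_c$ is $f(q_{s,c}(\zeta_l))$. The decoder looks for a usable slope with $d(b-1)+1$ solved teams. From them it interpolates $f(q_{s,c}(z))$, which has degree at most $d(b-1)$, and evaluates it at $\omega_k$. The outcome is $f(X_k)$.

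\textbf{Step 5: counting stragglers.} Suppose that the decoder finds no such slope. Call a slope \emph{clean} if the members of $\cA\cup\{k\}$ lie in different blocks of that slope. By Step~1, at most $\binom{\beta+1}{2}\le\epsilon r$ slopes are not clean.

A clean slope is usable, so it has at most $d(b-1)<\ln K\le\epsilon M$ solved teams. By Step~2, at least $(\sigma_j-\epsilon)M$ of its teams select the block of $k$ and have at most $j$ adversaries in their selected blocks. At least $(\sigma_j-2\epsilon)M$ of these teams are therefore unsolved. The workers of such a team see at most $v^j$ different combinations of messages from the selected blocks. Since the team is unsolved, at most $v^jd(P-1)\le\epsilon n_0$ of them are in $\cT$. The number of stragglers is thus at least
\[
(1-\epsilon)r\cdot(\sigma_j-2\epsilon)M\cdot(1-\epsilon)n_0\ \ge\ (\sigma_j-4\epsilon)N=(\sigma+\epsilon)N\ \ge\ \sigma N+1 .
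\]
If $|\cT|=\lfloor(1-\sigma)N\rfloor$, there are fewer than $\sigma N+1$ stragglers, so the decoder succeeds.
\end{proof}

In the remaining ranges, ordinary Lagrange encoding is order-optimal. Over a large enough field, it has threshold at most $v^\beta d(K-1)+1\le dKv^\beta$ for any number of workers at least this large. Indeed, as shown in \cite{vers}, among that many workers some $d(K-1)+1$ received identical messages, and their results can be interpolated. Taking the better of this scheme and Proposition~\ref{prop:ach} gives $t^*_\sigma\le C_2\Psi_j$ for $j<d$.

For $j\ge d$ we use a dimension count, in the spirit of the random-coding bound of \cite{linear}. It is proved in Appendix~\ref{app:generic}.

\begin{lemma}\label{lem:generic}
Let
\[
\Phi=\sum_{i=0}^{\min\{d,\beta\}}\binom\beta i(v-1)^i\big((d-i)(K-1)+1\big).
\]
For every $N\ge\Phi$ and every sufficiently large field, Lagrange encoding with suitable evaluation points has threshold at most $\Phi$, with a decoder that never errs.
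\end{lemma}

If $j\ge d$, then $d\le\beta$, so $\Phi$ is at most a constant depending on $\beta$ times $v^{d-1}(K+v)$. Taking $N=\lceil\Phi/(1-\sigma)\rceil$ completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The main theorem of \cite{vers} is stated as an equality, and we have used only its achievability half. When the tags reveal the pattern, the equality fails for suitable evaluation points. For instance, $\beta=1$ gives $\Phi=vd(K-1)+1-(v-1)(K-2)$. By Remark~\ref{rem:dense}, however, no encoding without zero coefficients can bring the exponent of $v$ below $\min\{\beta,d-1\}$.
\end{remark}

The schemes above also tolerate workers that lie. Use the tags of Theorem~\ref{thm:tags}(a) with a scheme of threshold $t$, and suppose that $t+2a$ answers arrive, of which at most $a$ have a false result or tag. Consider two executions in which $k$ is honest and which both match all but $a$ of these answers. They have the same results and tags on $t$ workers, and hence the same pattern on those workers. Since the decoder never errs, they have the same $f(X_k)$. So the answers determine $f(X_k)$, and each lying worker costs at most two stragglers. We make no claim of optimality or efficient decoding for this extension.

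\appendices
\section{Proof of Theorem~\ref{thm:tags}}\label{app:tags}
Choose distinct $\omega_1,\dots,\omega_K\in\F$.

(a) Put $J(X_1,\dots,X_K)=\big(\sum_k\omega_k^iX_k\big)_{i=0}^{2\beta-1}$. The difference of two workers' tags is $J$ applied to the difference of their message vectors, which has at most $\beta$ nonzero entries. Any $2\beta$ or fewer columns of the matrix $(\omega_k^i)$ are independent, so $J$ is injective on such vectors. The tags therefore determine the owners on which any two workers disagree.

(b) Let $\mathbb E$ be the extension of $\F$ of degree $\lambda$, identified with $\F^\lambda$. For $X\in\U$, let $\kappa(X)\in\mathbb E$ consist of the first $\lambda$ coordinates of $X$. For $\kappa\in\mathbb E$, put $H_\kappa(X)=\sum_{i=1}^mX[i]\kappa^{i-1}$. For each $l\in[\beta+1]$, the tag lists the key $\kappa_l=\kappa(X_l)$ and the sums
\[
\sum_k\omega_k^iH_{\kappa_l}(X_k),\qquad 0\le i<2\beta .
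\]
This takes $(\beta+1)(2\beta+1)\lambda\le m$ elements of $\F$.

Consider two workers. For each $l$ at which their keys agree, the argument of (a) finds the owners whose messages have different fingerprints under that key. Declare that the workers disagree on an owner if it is found for some $l$. Equal messages are never declared different.

Some $l\in[\beta+1]$ is honest. Its key is common to all workers, uniform on $\mathbb E$, and independent of the adversarial versions. Two different versions have the same fingerprint for fewer than $m$ keys. A union bound over the at most $\beta\binom v2$ pairs of versions completes the proof.

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}
Let $L_1,\dots,L_K$ be the Lagrange basis for distinct points $\omega_1,\dots,\omega_K$, and let $\gamma_{k,n}=L_k(\alpha_n)$. For $\cE\subseteq[K]$ with $|\cE|\le\beta$, let $\mathcal F_\cE$ be the vector space of families $F=(F_{\mathbf u})_{\mathbf u\in[v]^\cE}$ of the form
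\begin{equation}\label{eq:family}
F_{\mathbf u}(z)=\sum_{\substack{B\subseteq\{a\in\cE:\,u_a\ne v\}\\ |B|\le d}}h_{B,\mathbf u|_B}(z)\prod_{a\in B}L_a(z),
\qquad \deg h_{B,\mathbf u|_B}\le(d-|B|)(K-1).
\end{equation}
Counting coefficients gives $\dim\mathcal F_\cE\le\Phi$. For $k\notin\cE$, the value $F_{\mathbf u}(\omega_k)=h_\emptyset(\omega_k)$ does not depend on $\mathbf u$. Denote it by $F(k)$.

The decoder takes $\cE$ to be the set of owners whose partition in the pattern has more than one part. It numbers the parts of each such owner by elements of $[v]$, which gives every $n\in\cT$ a label $\mathbf u_n\in[v]^\cE$. Let $X_a^{(u)}$ now denote the message numbered $u$, taken to be $0$ if that number is unused. Let $q(z)$ be the Lagrange polynomial of the messages with label $(v,\dots,v)$. Then $W_n=q_{\mathbf u_n}(\alpha_n)$, where
\[
q_{\mathbf u}(z)=q(z)+\sum_{a:\,u_a\ne v}L_a(z)\big(X_a^{(u_a)}-X_a^{(v)}\big).
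\]
Expand one coordinate of $f(q_{\mathbf u}(z))$, and group the terms by the set $B$ of owners whose differences occur in them. Each term in the group of $B$ has degree at most $d(K-1)$, is divisible by $\prod_{a\in B}L_a$, and depends only on $\mathbf u|_B$. So this coordinate has the form \eqref{eq:family}, and $F(k)$ is the corresponding coordinate of $f(X_k)$ for $k\in\cH$.

It remains to choose the $\alpha_n$ so that any $\Phi$ values $F_{\mathbf u_n}(\alpha_n)$ determine $F(k)$. Draw the $\alpha_n$ independently and uniformly from $\F$. Fix $\cE$, an owner $k\notin\cE$, a set of $\Phi$ workers, and their labels. Impose the equations $F_{\mathbf u_n}(\alpha_n)=0$ on $\mathcal F_\cE$ one at a time.

Suppose that the current solution space contains some $F$ with $F(k)\ne0$. Then, for the next worker $n$, the polynomial $F_{\mathbf u_n}$ is nonzero and has degree at most $d(K-1)$. The next equation therefore lowers the dimension, except with probability at most $d(K-1)/|\F|$. Hence, except with probability at most $\Phi d(K-1)/|\F|$, every solution of all $\Phi$ equations has $F(k)=0$.

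The number of choices of $\cE$, $k$, workers and labels does not depend on $\F$. By a union bound, over a large enough field some choice of the $\alpha_n$ works for all of them. The decoder then obtains $f(X_k)$ by solving linear equations.

\end{document}
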